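# Lower bounds with error guarantees for partial Steiner topologies in Euclidean d-space

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith's branch-and-bound algorithm for the Euclidean Steiner problem creates the children of a topology by merging a new terminal with each edge. Fampa and Anstreicher bound the length of a child from below by fixing most dual variables at their values for the parent. The error of their bound can be arbitrarily large. Let the parent have $n$ edges and minimal length $z$. In any dimension, we choose the free variables so that the subproblems have at most 16 edges on average, no bound is weaker than theirs, and the $n$ errors sum to at most $20z$. No choice of subquadratic total size guarantees a sum of $o(z)$. For fixed $d$ and $\varepsilon$, a different construction recovers a fraction $1-\varepsilon$ of each increase in length, up to errors that sum to at most $\varepsilon z$. It uses polylogarithmic subproblems after preprocessing of near-linear size. Both constructions assume that conic subproblems are solved exactly. Finally, for fixed $d$ and $\varepsilon$, we compute in quasi-polynomial time a lower bound within a factor $1-\varepsilon$ of the shortest descendant on all the terminals.

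## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest tree connecting $N$ given *terminals* in $\mathbb R^d$, where additional *Steiner points* may be used. It is NP-hard [9]. The *topology* of a tree is its underlying graph. A topology is *full* if the terminals are its leaves and every Steiner node has degree three. When edges of length zero are allowed, it suffices to consider full topologies.

Smith [12] enumerates these topologies by branch-and-bound (B&B). Each B&B node is a *partial topology* $T$, meaning a full topology on some of the terminals. A *child* is formed by subdividing an edge and joining the new Steiner node to a new terminal. This is called *merging* the terminal with the edge. Let $z$ be the minimal length for $T$, and let $z^{**}$ be the minimal length among its descendants on all $N$ terminals. Pruning requires lower bounds on $z^{**}$ and on the lengths of the children.

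The closest earlier work is by Fampa and Anstreicher [6]. They prove that fixing some dual variables of a child at their optimal values for $T$ gives a valid bound that is at least $z$. They also give conditions for a strict increase. Later improvements of Smith's scheme include geometric fathoming tests [14] and new enumeration strategies [8,10]; see the survey [7]. Bounds from equilateral points are used in [10,11], but these are evaluated on the whole child topology.

Two weaknesses remain. First, the subproblems of [6] have no error guarantee. For an edge that is not a terminal edge and is not adjacent to one, they return $z$ however distant the new terminal is. Second, the resulting bound on $z^{**}$ accounts for only one missing terminal. For fixed $d$, combining $z$ with Arora's scheme [3] accounts for all the terminals, but the guarantee this gives is only about $z^{**}/2$. To our knowledge, no better guarantees have been proved for either task.

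Section 2 adds a reverse inequality to the theorem of [6]. In every dimension, subproblems of constant average size give an average error of at most $20z/n$, where $T$ has $n$ edges. This order is optimal for bounds that fix dual variables and have subquadratic total size. Section 3 passes this limit in fixed dimension, using subproblems of polylogarithmic size. Section 4 obtains a bound of at least $(1-\varepsilon)z^{**}$ in quasi-polynomial time, for fixed $d$ and $\varepsilon$.

**Notation.** Norms are Euclidean unless indicated otherwise. An *embedding* of a topology assigns positions to its nodes, with the terminals at their given positions. In Sections 2 and 3 conic subproblems are assumed to be solved exactly, as in the theorems of [6], and work is measured by their size.

## 2. A two-sided bound for the children of a partial topology

Let $T$ have $m\ge1$ Steiner nodes and $n=2m+1$ edges. Root $T$ at a terminal. In an embedding, let $s_i$ be the vector from the upper to the lower end of edge $i$. The problem of locating the Steiner points is

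$$\text{(P)}\qquad z=\min\ \sum_i\|s_i\|.$$

A *flow* assigns to each edge a vector $x_i$ with $\|x_i\|\le1$, so that $x_i=x_f+x_g$ whenever $f,g$ are the two edges directly below $i$. Its *value* is $\sum_i x_i^Ts_i$. The Steiner positions cancel in this sum, so the value can be computed in any embedding. The dual problem (D) maximizes the value of a flow, and its optimum is $z$ [2,6].

Fix an optimal embedding, with edge vectors $\bar s_i$ and lengths $\ell_i$, and fix an optimal flow $\bar x$. Equality of the two optima gives

$$\bar x_i^T\bar s_i=\ell_i\quad\text{for all } i.\tag{1}$$

Let $T_l^+$ result from merging a terminal $c$ with edge $l$, and let $z_l^+$ be its minimal length. For a set $E$ of edges of $T$ containing $l$, let $\bar z_l(E)$ be the largest value of a flow on $T_l^+$ that agrees with $\bar x$ on the edges of $T$ outside $E$. This conic subproblem has $|E|+2$ free edges, and its value cannot decrease when $E$ grows. Theorem 1 of [6] states that

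$$z\le \bar z_l(E)\le z_l^+ .\tag{2}$$

The bound used in [6] is $\bar z_l(E_l^0)$, where $E_l^0$ consists of $l$ and the terminal edges adjacent to $l$.

We enlarge these sets so that any unit vector on the new terminal edge extends to a flow. To do this, give each edge $i$ two disjoint sets $\mathcal F_i,\mathcal Z_i$ of edge indices, with

$$|\mathcal F_i|\le8,\qquad|\mathcal Z_i|\le4.\tag{3}$$

For the root edge $i$, put $\mathcal F_i=\{i\}$ and $\mathcal Z_i=\emptyset$. Suppose that $f,g$ lie directly below $i$. Split $\mathcal F_i$ into parts $\mathcal F',\mathcal F''$ of size at most four, and $\mathcal Z_i$ into parts $\mathcal Z',\mathcal Z''$ of size at most two. Set

$$\begin{aligned}
\mathcal F_f&=\{f,g\}\cup\mathcal F'\cup\mathcal Z', &\mathcal Z_f&=\mathcal F'',\\
\mathcal F_g&=\{f,g\}\cup\mathcal F''\cup\mathcal Z'', &\mathcal Z_g&=\mathcal F'.
\end{aligned}$$

The indices $f,g$ appear here for the first time, so disjointness and (3) are preserved. Define

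$$F_l=\{i:l\in\mathcal F_i\},\qquad Z_l=\{i:l\in\mathcal Z_i\},\qquad E_l=E_l^0\cup F_l\cup Z_l,$$

$$r_l=2\sum_{i\in F_l}\ell_i+\sum_{i\in Z_l}\ell_i .$$

Note that $l\in F_l$, so $2\ell_l\le r_l\le 2z$. The sets depend only on the topology. All the sets and all the numbers $r_l$ are computed in $O(n)$ operations from the edge lengths.

Let $S_l$ be the segment occupied by edge $l$ in the fixed optimal embedding, and put $\delta_l=\operatorname{dist}(c,S_l)$.

**Theorem 1.** *For every $d$, every full topology $T$, every $c\in\mathbb R^d$ and every edge $l$,*

$$\max\{\bar z_l(E_l^0),\ z+\delta_l-r_l\}\ \le\ \bar z_l(E_l)\ \le\ z_l^+\ \le\ z+\delta_l .\tag{4}$$

*In particular, $z_l^+-\bar z_l(E_l)\le r_l$. Moreover,*

$$\sum_l r_l\le20z,\qquad \sum_l(|E_l|+2)\le16n .$$

**Proof.** By (3), each edge lies in at most eight sets $F_l$ and four sets $Z_l$. Hence $\sum_l r_l\le(2\cdot8+4)z$. Each edge also lies in at most two sets $E_l^0\setminus\{l\}$, which gives the bound on the sizes.

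Let $q$ be the point of $S_l$ nearest to $c$. Placing the new Steiner node at $q$ gives an embedding of $T_l^+$ of length $z+\delta_l$. By (2) and $E_l^0\subseteq E_l$, it remains to find a flow of value at least $z+\delta_l-r_l$ that agrees with $\bar x$ outside $F_l\cup Z_l$.

Choose a unit vector $w$ with $w^T(c-q)=\delta_l$. Assign $w$ to the new terminal edge, $0$ to the upper part of $l$, and $-w$ to its lower part. The new Steiner node is then balanced.

Process the old Steiner nodes from the root downward. At a node with upper edge $i$ and lower edges $f,g$, the construction leaves four possibilities, up to interchanging $f$ and $g$.

1. None of $i,f,g$ lies in $F_l\cup Z_l$. Keep $\bar x$ on all three.
2. We have $f=l$, $g\in F_l$ and $i\notin F_l\cup Z_l$. The upper part of $l$ carries $0$. Put $x_g=\bar x_i$.
3. We have $i,f\in F_l$ and $g\in Z_l$. Put $x_f=x_i$ and $x_g=0$, where $x_i=-w$ if $i=l$.
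4. We have $i\in Z_l$, $f\in F_l$ and $g\notin F_l\cup Z_l$. Then $x_i=0$. Put $x_g=\bar x_g$ and $x_f=-\bar x_g$.

In each case the node is balanced and all vectors have norm at most one.

Evaluate this flow in the embedding above. The new terminal edge contributes $\delta_l$. An edge $i\in F_l$, including the subdivided edge $l$, contributes at least $-\ell_i$. An edge of $Z_l$ contributes zero. Every other edge $i$ contributes $\ell_i$, by (1). The total is at least $z+\delta_l-r_l$. $\square$

No nondegeneracy assumption is needed. The explicit bound $z+\delta_l-r_l$ already has error at most $r_l$, and it takes only $O(d)$ operations for each pair $(l,c)$. The next corollary gives two consequences for pruning.

**Corollary 2.** *Let $v$ be the length of a known tree on all the terminals, and let $\varepsilon>0$. For any new terminal, the test $\bar z_l(E_l)\ge v$ eliminates all but at most $20/\varepsilon$ of the children with $z_l^+\ge v+\varepsilon z$. After at most $20/\varepsilon$ children are solved in full, every child has a lower bound with error at most $\varepsilon z$.*

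**Proof.** At most $20/\varepsilon$ edges have $r_l>\varepsilon z$. Apply Theorem 1 to the others. $\square$

We next show that larger sets of free edges cannot improve the order of the total error unless their total size is quadratic.

**Theorem 3.** *For every $d\ge1$ and every even $m\ge2$, there are a topology with $m$ Steiner nodes and a new terminal with the following property. For any optimal $\bar x$ and any sets $E'_l\ni l$ with $\sum_l|E'_l|\le m^2/8$,*

$$\sum_l\bigl(z_l^+-\bar z_l(E'_l)\bigr)\ge z/12 .$$

**Proof.** Let $e$ be a unit vector. Take the terminals $c_0=0$ and

$$c_j=(-1)^{j+1}\Bigl(1+\frac{j}{m+1}\Bigr)e,\qquad 1\le j\le m+1.$$

Form a path $v_1,\dots,v_m,c_0$, rooted at $c_0$, and number the edge above $v_j$ by $j$. Join $c_1$ to $v_1$, and join each $c_{j+1}$ to $v_j$.

Put all Steiner nodes at $0$, and send $(-1)^{j+1}e$ along the edge to $c_j$ for $j\ge1$. Each path edge then carries $0$ or $e$. The value of this flow equals the length of the embedding, so both are optimal and $z=\sum_j\|c_j\|\le3m$. By (1), every optimal flow has these values on the edges to $c_1,\dots,c_{m+1}$.

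Merge $c=-e$ with a path edge $l$. Send $-e$ along the new terminal edge, and subtract $e$ along the path above it. The result is a flow of value $z+1$, so $z_l^+\ge z+1$.

Now suppose that some path edge $k>l$ is fixed. Consider any flow feasible for the subproblem. Let $w$ be its vector on the new terminal edge, and let $\xi_j$ be its difference from $\bar x$ on the edge to $c_j$. Balance below edge $k$ gives $w+\sum_{j=1}^{k+1}\xi_j=0$. The norm constraints give $c_j^T\xi_j\le-|e^T\xi_j|$. The value of the flow is therefore

$$z+\sum_{j\ge1} c_j^T\xi_j-e^Tw\le z.$$

Thus, for each $l\le m/2$, either the error is at least one or $|E'_l|>m/2$. The second alternative holds at most $m/4$ times. The total error is at least $m/4\ge z/12$. $\square$

## 3. Recovering a prescribed fraction of the increase

To pass the limit in Theorem 3, we let the whole tree move and summarize the part outside an edge by a small polytope.

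**Theorem 4.** *Fix $d$ and $\varepsilon\in(0,1)$, and put $\rho_l=\varepsilon(2r_l+z/n)/41$, so that $\sum_l\rho_l\le\varepsilon z$. The topology $T$ can be preprocessed by solving conic programs of total size $O(n\log^{6d+1}n)$. Afterwards, for any $c$ and $l$, at most one conic program of size $O(\log^{3d}n)$ gives a number $\beta_l$ with*

$$z+(1-\varepsilon)(z_l^+-z)-\rho_l\ \le\ \beta_l\ \le\ z_l^+ .$$

We use a standard construction from the theory of $\varepsilon$-kernels [1], and recall its proof.

**Lemma 5.** *Let $\Pi\subset\mathbb R^D$ be nonempty, compact and convex, with $D$ fixed, and let $0<\eta<1$. By $O(\eta^{1-D})$ linear optimizations over $\Pi$, one can find points whose convex hull $\Omega$ satisfies $(1-\eta)\Pi+\eta\pi\subseteq\Omega\subseteq\Pi$ for some $\pi\in\Pi$.*

**Proof.** Start with one point of $\Pi$. Repeatedly maximize and minimize along an orthonormal basis of the directions perpendicular to the affine hull of the chosen points. Add the optimizer farthest from that hull, and stop when the hull contains $\Pi$.

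At each step, no point of $\Pi$ is more than $\sqrt D$ times as far from the hull as the point added. Back substitution shows that all points of $\Pi$ have bounded barycentric coordinates in the resulting simplex. After an affine change of coordinates in its hull, $\Pi$ therefore contains the unit ball and lies in a concentric ball of radius $R=O(1)$.

Optimize in each direction of an $\eta/(2R)$-net of the unit sphere. For every unit vector $u$, the support functions satisfy $h_\Omega(u)\ge h_\Pi(u)-\eta\ge(1-\eta)h_\Pi(u)$. Take $\pi$ to be the center of the balls. $\square$

**Proof of Theorem 4.** Split $T$ recursively into single edges, each time cutting a subtree $U$ at an internal node into three branches. Let $\partial U$ be the set of nodes that $U$ shares with the rest of $T$. If $|\partial U|\le2$, cut at a centroid. If $|\partial U|=3$, cut at the node separating these three leaves. Then $|\partial U|\le3$ throughout, and the recursion has depth $J=O(\log n)$. Put $\eta=\varepsilon/(205J)$.

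*The polytopes.* Fix $\lambda>0$, and write $L_U(y)$ for the length of the edges of $U$ under $y$. Let $X_U$ be the set of pairs $(y_U,t)$, where $y_U$ is the restriction to $U$ of an embedding $y$ of $T$ satisfying

$$L_{T\setminus U}(y)\le t\le z+\lambda-L_U(y).$$

This set is compact and convex. We construct polytopes $\Omega_U$ and define

$$X'_U=\{(y_U,t):\ (y_{\partial U},t)\in\Omega_U,\ \ t+L_U(y_U)\le z+\lambda\}.$$

At depth $j$, with $\theta=(1-\eta)^j$, we maintain

$$\theta X_U+(1-\theta)\kappa_U\subseteq X'_U\subseteq X_U\quad\text{for some }\kappa_U\in X_U.\tag{5}$$

For $U=T$, take $\Omega_T=[0,z+\lambda]$.

Let $V$ be a branch of $U$. Let $X''_V$ consist of the pairs $(y_V,t')$ for which some $(y_U,t)\in X'_U$ extends $y_V$ and satisfies

$$t+L_{U\setminus V}(y_U)\le t'\le z+\lambda-L_V(y_V).$$

Clearly $X''_V\subseteq X_V$. Obtain $\kappa\in X_V$ from $\kappa_U$ by restricting its positions to $V$ and adding its length on $U\setminus V$ to the last coordinate. If an embedding $y$ witnesses $(y_V,t')\in X_V$, then $(y_U,L_{T\setminus U}(y))\in X_U$. Applying (5) to this pair and using convexity of lengths gives

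$$\theta X_V+(1-\theta)\kappa\subseteq X''_V .$$

Apply Lemma 5 to the projection of $X''_V$ onto $(y_{\partial V},t')$, which has dimension at most $3d+1$. This defines $\Omega_V$. The least length attainable outside $V$ depends only on $y_{\partial V}$, so $X'_V\subseteq X_V$. If $\kappa'\in X''_V$ projects to the point $\pi$ of the lemma, then $(1-\eta)X''_V+\eta\kappa'\subseteq X'_V$. These inclusions prove (5) for $V$.

*The bound.* If $\delta_l\ge2r_l/\varepsilon$, return $\beta_l=z+\delta_l-r_l$. By (4), its error is at most $r_l\le\varepsilon(z_l^+-z)$.

Otherwise, use the least $\lambda=2^kz/n$, with integer $k\ge0$, that is at least $\max\{\delta_l,r_l\}$. By (4),

$$\lambda\le2(z_l^+-z+r_l)+z/n.\tag{6}$$

Let $U=\{l\}$, with ends $a,b$, and consider the convex function

$$f(y_a,y_b,t)=t+\min_q\bigl(\|q-y_a\|+\|q-y_b\|+\|q-c\|\bigr).$$

Its minimum on $X_U$ is $z_l^+$. Indeed, every value is at least the length of an embedding of $T_l^+$, and an optimal embedding gives a point of $X_U$ because $z_l^+\le z+\lambda$.

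For any point of $X_U$, merging a terminal at $y_a$ with $l$ gives length at most $z+\lambda$. Theorem 1 then gives $\operatorname{dist}(y_a,S_l)\le\lambda+r_l$. Taking $q=y_a$, we get

$$f\le z+\lambda+(\lambda+r_l+\ell_l+\delta_l)\le z+5\lambda\quad\text{on }X_U.$$

Let $\mu$ be the minimum of $f$ on $X'_U$. By (5) and convexity,

$$z_l^+\le\mu\le z_l^++5J\eta\lambda=z_l^++\varepsilon\lambda/41.$$

Return $\beta_l=\mu-\varepsilon\lambda/41$. The required estimate follows from (6).

*The sizes.* Since $r_l\le2z$, only $O(\log n)$ values of $\lambda$ can occur, and we preprocess all of them. Each $\Omega_V$ is the convex hull of $O(\log^{3d}n)$ points. Each point is found by a conic program of size $O(|U|+\log^{3d}n)$. There are $O(n)$ subtrees, with $O(n\log n)$ edges in total. Multiplying gives the stated sizes. $\square$

## 4. A nearly exact bound for all descendants

We now account for all the missing terminals at once.

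**Theorem 6.** *Fix $d$ and $\varepsilon\in(0,1)$. Given $N$ rational terminals and any partial topology $T$, a deterministic algorithm computes a number $\beta$ with*

$$(1-\varepsilon)z^{**}\le\beta\le z^{**}.$$

*Its running time is $\exp(O(\log^{2d+1}N))$ plus a polynomial in the input size.*

The proof uses Arora's shifted dissection [3], with portals placed on nets as in Talwar [13]. The usual patching step reconnects the tree and need not preserve $T$. Instead, we cut $T$ into small pieces by the level-shifting argument of [4,15]. We then count interchangeable path segments, much as Das and Mathieu [5] do for vehicle routing.

A *network for $T$* consists of:

- a finite multigraph with vertices in $\mathbb R^d$, in which all $N$ terminals lie in one component;
- an embedding $\varphi$ of $T$;
- edge-disjoint, possibly empty, walks from $\varphi(a)$ to $\varphi(b)$, one for each edge $ab$ of $T$.

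Its length is the total Euclidean length of the multigraph.

**Lemma 7.** *The minimal length of a network for $T$ is $z^{**}$.*

**Proof.** An embedded descendant contains a subdivision of $T$, so it is a network.

Conversely, take a network, and subdivide the edges of $T$ according to their walks. This gives an abstract tree mapped into the component of the terminals. While some vertex of that component is not in the image, add a pendant edge reaching a new vertex. No network edge is used twice.

Attach each terminal as a new leaf by an edge of length zero, attaching the terminals of $T$ at their own nodes. Prune nonterminal leaves and suppress nodes of degree two. Split nodes of degree above three using edges of length zero. The result has a full topology and no greater length. The terminals of $T$ still span a subdivision of $T$. Deleting the other terminals one at a time reverses a sequence of merges, so the result is a descendant. $\square$

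Let $K$ be a large integer depending on $d$ and $\varepsilon$. In the length estimates below, the constants in $O(\cdot)$ depend only on $d$.

Translate and scale the terminals into $[0,KN]^d$ so that their $\ell_\infty$-diameter is $KN$. Then $z^{**}\ge KN$. Round the terminals down to the integer grid of this box, allowing them to coincide. Let $\zeta$ be the minimal length of a network on this grid for the rounded terminals. An optimal descendant can be taken inside the box, and rounding it shows that

$$KN\le\zeta\le z^{**}+O(N)\le(1+O(1/K))z^{**}.\tag{7}$$

Conversely, any network for the rounded terminals gives one for the unrounded terminals at an extra cost of at most $dN$. We now work with the rounded terminals.

The grid has polynomially many points. A shortest grid embedding $\hat y$ of $T$ can therefore be found in polynomial time by dynamic programming over $T$. Its length is at most $\zeta$.

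For a residue $i$ modulo $K$, call a Steiner node *pinned* if its depth is congruent to $i$. Cutting $T$ at the pinned nodes gives *pieces* with fewer than $2^K$ edges each. The leaves of a piece are terminals or pinned nodes. For a piece $Q$, let $L_Q$ be its length under $\hat y$. Let $D_Q$ be the set of grid points within distance $KL_Q$ of the position of its top leaf under $\hat y$.

**Lemma 8.** *For some residue, there is a grid network of length at most $(1+O(1/K))\zeta$ in which $\varphi(v)=\hat y_v$ for every pinned node $v$, and the walks of each piece $Q$ have all their vertices in $D_Q$.*

**Proof.** Start with a grid network of length $\zeta$. Order the two children of each Steiner node. From a Steiner node $v$, move to its second child and then always to the first child, until a terminal is reached. These paths are edge-disjoint. Since $\varphi$ and $\hat y$ agree at terminals, the triangle inequality along the paths gives

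$$\sum_v\|\varphi(v)-\hat y_v\|\le2\zeta.$$

Some residue class contributes at most $2\zeta/K$. For each node $v$ in this class, add three copies of the segment from $\varphi(v)$ to $\hat y_v$, and extend its three walks along them.

If the walks of a piece $Q$ now have total length at most $KL_Q$, their vertices lie in $D_Q$. Otherwise, add a new copy of $Q$ embedded by $\hat y$, and use it for these walks, keeping the old edges. The additions increase the length by a factor of at most $1+1/K$. $\square$

Let $h$ be the least integer with $2^{h-1}>KN$. Translate all the points by an integer *shift* in $[0,2^{h-1})^d$. For $0\le j\le h$, a *cell* of level $j$ is the set of integer points in a half-open dyadic subcube of $[0,2^h)^d$ of side $2^j$. Write $\operatorname{lev}(D)$ for the level of the smallest cell containing $D$.

For a uniformly random shift and $j<h$, the probability that $\operatorname{lev}(D)>j$ is at most $d\operatorname{diam}(D)/2^j$. Hence

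$$\mathbb E\bigl[2^{\operatorname{lev}(D)}-1\bigr]\le dh\operatorname{diam}(D).\tag{8}$$

Let $p$ be the least power of two with $p\ge hK^22^K$. For an integer point $u$, obtain $u^{(j)}$ by rounding each coordinate down to a multiple of $\max\{1,2^j/p\}$. The *portals* of a level-$j$ cell $C$ are the points $u^{(j)}$ with $u\in C$. The *bag* of $C$ is the union of the portals of its $2^d$ children; at level zero it is the single point of $C$. A bag contains the portals of its cell and has at most $(2p)^d$ points. Because the rounding lattices are nested:

> (∗) A point in the bag of a cell is a portal of every smaller cell containing that point.

The *home* $C_Q$ of a piece is the smallest cell containing $D_Q$. Let $j_Q$ be its level. The *tether* of a leaf $a$ of $Q$ is the segment from $\hat y_a$ to $\hat y_a^{(j_Q)}$.

For a given residue and shift, we define a discrete problem (R). Choose a multigraph $G$ in which each edge is assigned to a cell and joins two points of that cell's bag. Let $G_C$ consist of the edges assigned to $C$ or to its subcells. We require:

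1. All terminals lie in one component of $G$, which contains a portal of the top cell.
2. For each piece $Q$, its nodes are mapped to portals of $C_Q$, with each leaf $a$ mapped to $\hat y_a^{(j_Q)}$. Each edge of $Q$ is represented by a path in $G_{C_Q}$ between the images of its ends. These $n$ paths, over all pieces, are edge-disjoint.

The cost is the length of $G$ plus the lengths of all tethers. Adding the tethers to a feasible $G$ gives a network for $T$ of that cost.

**Lemma 9.** *For some residue and shift, the optimum of (R) is at most $(1+O(1/K))\zeta$.*

**Proof.** The *ladder* from $u$ to level $j$ is the walk $u=u^{(0)},u^{(1)},\dots,u^{(j)}$. Assign its $k$th edge to the level-$k$ cell containing $u$, and omit edges of length zero. Each coordinate is monotone along the ladder, so its length is at most

$$\|u-u^{(j)}\|_1\le d(2^j-1)/p.$$

Take the network from Lemma 8 and a random shift. For each edge $uv$, let $j=\operatorname{lev}\{u,v\}$. Replace the edge by the two ladders to level $j$ and the edge $u^{(j)}v^{(j)}$, assigned to their common level-$j$ cell. This adds at most $4d(2^j-1)/p$. By (8), the expected total increase is $O(h\zeta/p)=O(\zeta/K)$. The walks of each piece $Q$ now lie in $G_{C_Q}$.

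Extend each walk of $Q$ at both ends by new ladders to level $j_Q$. These ladders and the tethers of $Q$ have total length at most $4\cdot2^Kd(2^{j_Q}-1)/p$. Since $\operatorname{diam}(D_Q)\le2KL_Q$, the expectation is $O(L_Q/K)$. Summing over the pieces gives $O(\zeta/K)$.

Finally, add a ladder from one terminal to level $h$. As $2^h\le4KN\le4\zeta$, it also costs $O(\zeta/K)$. Choosing a path within each walk gives a feasible solution of (R). Some shift has cost no greater than the expectation. $\square$

**Lemma 10.** *For fixed $d$ and $K$, problem (R) can be solved in $\exp(O(\log^{2d+1}N))$ operations.*

**Proof.** A *state* of a cell $C$ consists of a loopless multigraph $\sigma$ on its portals, with multiplicities at most $n$, and a partition of its portals with some classes marked. A graph $G_C$ *realizes* the state if the following hold.

- It contains edge-disjoint walks for all edges of $\sigma$ and, as in requirement 2, for all pieces whose home is $C$ or a subcell.
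- Its components induce the partition. Every terminal in $C$ is connected to a portal, and the marked classes are those connected to a terminal.

At level zero, use the empty graph, and mark the point if it is a terminal. A piece with such a home needs only empty paths.

For a larger cell $C$, order the pieces with home $C$. Use working states of the same form on the bag of $C$, together with a count of the pieces already served. Start from any union of states of the children, at the sum of their costs. Allow three moves, subject to the multiplicity bound.

- *Buy* an edge $uv$ in the bag, at cost $\|u-v\|$. Merge the classes of $u$ and $v$, keeping any mark. Optionally add $uv$ to $\sigma$.
- *Splice* edges $uv$ and $vw$ of $\sigma$, with $u\ne w$, replacing them by $uw$.
- *Serve* the next piece. Choose a map of its nodes as in requirement 2. For each edge whose ends have distinct images, remove from $\sigma$ one edge between those images.

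A working state is final if all pieces with home $C$ are served, $\sigma$ joins only portals of $C$, and every marked class contains a portal of $C$. Restricting it to the portals gives a state of $C$. Compute the cheapest way to reach each state by shortest paths in the graph of working states. At the top cell, accept the states with exactly one marked class.

By induction, every state reached has a realization of the recorded cost. Thus an accepted state gives a feasible solution of (R).

Conversely, let $G$ be feasible. For each cell $C$, give $\sigma$ one edge for each maximal nonempty subpath in $G_C$ of a path whose piece has a strictly larger home. An end of such a subpath is either an end of the whole path or meets an edge assigned to a larger cell. By (∗), it is a portal of $C$. Likewise, following a path from a terminal in $C$ toward a top portal shows that $G_C$ connects that terminal to a portal of $C$. Thus $G_C$ determines a state.

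This state is reached from the children's states by buying the edges assigned to $C$, splicing consecutive subpaths, and serving the pieces with home $C$. Only bought edges that lie on the $n$ paths are added to $\sigma$. Each path is simple, so at any time it contributes at most one segment with a given pair of ends. Multiplicities therefore never exceed $n$. It follows that the algorithm finds the optimum.

A bag has $b=O(\log^dN)$ points. The number of working states is at most

$$(n+1)^{b^2+1}(2b)^b=\exp(O(\log^{2d+1}N)).$$

The work for one cell is polynomial in this number, and there are polynomially many cells. $\square$

**Proof of Theorem 6.** Solve (R) for all $K$ residues and all shifts, of which there are polynomially many. To use rational arithmetic, round the lengths of edges and tethers up to multiples of $1/K$. Nonzero lengths are at least one, so this increases costs by a factor of at most $1+1/K$.

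Let $W$ be the least cost found, plus $dN$. Lemmas 7, 9 and 10, together with (7), give

$$z^{**}\le W\le(1+O(1/K))z^{**}.$$

Choose $K$ so that the last factor is at most $1+\varepsilon$. Return $\beta=W/(1+\varepsilon)$, converted to the original scale. $\square$

## 5. Conclusion

With suitable free edges, the dual restriction of Fampa and Anstreicher determines the child lengths to within $20z/n$ on average, in every dimension and at constant average subproblem size. Theorem 3 shows the limit of this approach. In fixed dimension, Theorems 4 and 6 give bounds of prescribed accuracy for the children and for all descendants.

We have not carried out computational experiments. Theorem 1 fits directly into an existing B&B code, while the other two constructions have large constants and are mainly of theoretical interest. We do not know whether the running time in Theorem 6 can be made polynomial.
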